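# UNIQUE SOLVABILITY OF STRONGLY MONOTONE VECTOR VARIATIONAL INEQUALITIES VIA IMPROVEMENT SETS: WEIGHTED SUMS, MEDIANS AND THE RADON POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which improvement sets $D$ give unique solutions to weak vector variational inequalities in $\mathbb R^n$ with continuous strongly monotone operators. First, we find all $D$ that do so for every such operator and every compact convex feasible set. Nonlinear rules, such as medians, occur only for $n=1$. For $n\ge2$, if a problem with an interior solution stays uniquely solvable under all uniformly small perturbations in this class, then one fixed weighted sum solves all nearby problems. Second, we consider unconstrained problems with $n\ge2$, where $D\subset\mathbb R^m$ is invariant under rescaling each criterion and gives no criterion a veto. Squared-distance criteria have a unique solution for a dense set of centers exactly when the rule is to improve at least $n+1$ of $n+2$ fixed criteria. The solution is then the Radon point. Almost every shift of every smooth strongly monotone operator has a nonempty finite solution set exactly when $D$ defines this rule and $n\le3$.

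## 1. Introduction.

Improvement sets [7, 11] describe exact and approximate optimality in one language, and the relations they induce need not be convex or transitive. Continuing [5], Wei, Zuo and Chen [21] used them to order vector quasiequilibrium problems. By Gerstewitz scalarization they obtained conditions under which the solution is unique and Hölder continuous in the parameters. Related work treats semicontinuity of solution maps [6, 22] and Hölder continuity of approximate solution maps [2].

These papers fix the order and look for sufficient conditions on the data. Uniqueness, however, is unusual in a vector problem. For a convex ordering cone, the weak solution set of a strongly monotone vector variational inequality collects the solutions of all its linear scalarizations [13]. Moreover, the hypotheses in [21] for variational inequalities and optimization problems force the feasible set to be discrete (Remark 1). This suggests the reverse question. *On convex feasible sets, which improvement sets make the solution unique, and can that solution be anything other than the solution of a weighted sum?* We answer it in two parts.

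First, we allow arbitrary improvement sets with respect to a solid cone. Theorem 3.1 characterizes those for which all continuous strongly monotone problems on compact convex subsets of $\mathbb R^n$ are uniquely solvable. Theorem 3.3 concerns a single problem with an interior solution and $n\ge2$. It shows that unique solvability under all uniformly small perturbations in this class forces a linear scalarization. The contrast between $n=1$ and $n\ge2$ has analogues in social choice, namely generalized medians [16] and the characterization of weighted means [1, 14]. Our proof ends with the Cauchy-equation argument of the last two papers. Here its independence hypothesis is derived from uniqueness.

Second, we determine what survives for unconstrained problems when only generic shifts of the operator are allowed. We do this for $n\ge2$ and for improvement sets that are independent of the units of the criteria and give no criterion a veto. Up to the choice of $n+2$ criteria, exactly one rule gives generic uniqueness for squared distances (Theorem 4.5). It gives generically finite nonempty solution sets for all smooth strongly monotone operators when $n=2,3$, and no rule of this class does so when $n\ge4$ (Theorem 4.6).

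In the second setting the solution set is the core of a spatial voting game. Nonemptiness of the core is understood [10, 19], and its persistence under perturbation is studied in [15, 3, 18]. It is familiar there that four voters in convex position in the plane, with quota three, select the crossing of the diagonals. We borrow the existence argument and the codimension count for rank-deficient gradients from that literature. As far as we know, the classifications in Theorems 4.5 and 4.6 are new.

## 2. Notations and Preliminaries.

Let $Y$ be a normed space, $C\ne Y$ a closed convex cone with dual cone $C^*$, and $q\in\operatorname{int}C$. Put $\rho:=1/\operatorname{dist}(q,\operatorname{bd}C)$, so that $z+\rho\|z\|q\in C$ for every $z\in Y$. The Euclidean norm and closed unit ball of $\mathbb R^n$ are $|\cdot|$ and $\mathbb B$. Let $\mathcal L$ be the space of linear maps $\mathbb R^n\to Y$. For $z\in Y$ and $p\in\mathbb R^n$, define $z\otimes p\in\mathcal L$ by $v\mapsto\langle p,v\rangle z$.

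**Definition 2.1.** [7, 11] A nonempty set $D\subset Y$ is an *improvement set* if $0\notin D$ and $D+C=D$. Its Gerstewitz function is
$$\varphi(y):=\inf\{t\in\mathbb R\mid y\in tq-D\}.$$

We do not assume that $D$ is closed. The following standard facts (cf. [20]) remain true.

**Proposition 1.** *The function $\varphi$ is finite, $C$-monotone and $\rho$-Lipschitz. It satisfies $\varphi(y+tq)=\varphi(y)+t$ and $\{\varphi<0\}=-\operatorname{int}D$. In particular $\varphi(0)\ge0$, with strict inequality if $D$ is closed.*

*Proof.* Monotonicity and the translation property follow from the definition. Since $D\neq\emptyset$ and $0\notin D$, we have $0\le\varphi(0)<\infty$, and $\varphi(0)>0$ if $D$ is closed. The inclusions $\pm z+\rho\|z\|q\in C$ give finiteness and the Lipschitz bound. Finally, $\operatorname{int}D=\bigcup_{t>0}(D+tq)$. $\square$

**Definition 2.2.** A map $T$ from a convex subset of $\mathbb R^n$ to $\mathcal L$ is *strongly monotone* if, for some $h>0$,
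$$(T(x)-T(y))(x-y)\in h|x-y|^2q+C\quad\text{for all }x,y.$$
It is *monotone* if this holds with $h=0$.

For a nonempty convex set $K$, the weak vector variational inequality via $D$ has the solution set
$$S(T,K):=\{x\in K\mid T(x)(y-x)\notin-\operatorname{int}D,\ \forall y\in K\}.$$
A point $x\in K$ is *weakly $D$-optimal* for $g:\mathbb R^n\to Y$ if $g(y)-g(x)\notin-\operatorname{int}D$ for all $y\in K$. If $g$ has a monotone derivative, then $g(y)-g(x)-g'(x)(y-x)\in C$. Hence every point of $S(g',K)$ is weakly $D$-optimal.

**Remark 1.** Let $D$ be closed and $\|T(x)\|\le\vartheta$, as in [21, Corollary 1]. Then $\varphi(T(x)(y-x))\ge\varphi(0)-\rho\vartheta|x-y|$. So the right-hand side of condition (iv) of that corollary vanishes whenever $|x-y|\le\varphi(0)/(\rho\vartheta)$, and the condition forces the feasible set to be discrete. The same reasoning applies to [21, Corollary 2].

## 3. Unique Solvability via Arbitrary Improvement Sets.

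For $\delta>0$ put
$$\varphi_\delta(y):=\inf_{0<t\le\delta}\frac{\varphi(ty)}t,\qquad \psi(y):=\inf_{t>0}\frac{\varphi(ty)}t .$$
These functions are finite because $\varphi(0)\ge0$. They inherit monotonicity, the Lipschitz bound and the translation property from $\varphi$.

**Theorem 3.1.** *For an improvement set $D$ and $n\ge1$, the following are equivalent.*

(a) *$S(T,K)$ is a singleton for every nonempty compact convex $K\subset\mathbb R^n$ and every continuous strongly monotone $T:K\to\mathcal L$.*

(b) *Every continuously differentiable $g:\mathbb R^n\to Y$ with strongly monotone derivative has exactly one weakly $D$-optimal point on every such $K$.*

(c) *$\varphi_\delta=\psi$ for all $\delta>0$, and $\psi$ is linear on every subspace of $Y$ of dimension at most $n$.*

*Proof.* In Steps 1 and 2 we assume (a) or (b).

**Step 1:** For each $A\in\mathcal L$ there is $p\in\mathbb R^n$ such that $\varphi(Av)\ge\langle p,v\rangle$ for all $v$.

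For $0<\varepsilon\le1$ let $g(x):=Ax+\frac\varepsilon2|x|^2q$. Under either assumption, $g$ has a weakly $D$-optimal point $x_\varepsilon$ on each closed ball centered at $0$. Comparison with $0$ gives
$$\tfrac\varepsilon2|x_\varepsilon|^2\le\varphi(0)+\rho\|A\|\,|x_\varepsilon|.$$
Thus $\varepsilon|x_\varepsilon|\le c$, with $c$ independent of $\varepsilon$ and of the radius. Take the radius $(c+1)/\varepsilon$. Then
$$\varphi(Av)+\langle\varepsilon x_\varepsilon,v\rangle+\tfrac\varepsilon2|v|^2\ge0\quad\text{for }|v|\le1/\varepsilon .$$
Any cluster point $p$ of $-\varepsilon x_\varepsilon$ as $\varepsilon\to0$ has the required property.

**Step 2:** We have $\varphi_\delta(z)+\varphi_\delta(-z)\le0$ for all $z$ and $\delta$.

Otherwise, after adding a multiple of $q$ to $z$, both terms equal some $c>0$. Use the above $g$ with $A=z\otimes e_1$ and $\varepsilon\delta\le c$, on $K=[0,\delta e_1]$. For $x,y\in K$,
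$$\varphi(g'(x)(y-x))\ge(c-\varepsilon\delta)|y-x|\ge0 .$$
So every point of $K$ solves both problems, a contradiction.

The two steps give
$$\langle p,v\rangle\le\psi(Av)\le\varphi_\delta(Av)\le-\varphi_\delta(-Av)\le\langle p,v\rangle,$$
which proves (c).

**Step 3:** Condition (c) implies (a) and (b).

Define $\tau(x)\in\mathbb R^n$ by $\langle\tau(x),v\rangle=\psi(T(x)v)$. The properties of $\psi$ show that $\tau$ is continuous and $\langle\tau(x)-\tau(y),x-y\rangle\ge h|x-y|^2$. Since $K$ is convex, $x\in S(T,K)$ means that $\varphi_1(T(x)(y-x))\ge0$ for all $y\in K$, that is,
$$\langle\tau(x),y-x\rangle\ge0,\quad\forall y\in K.\tag{1}$$
A continuous strongly monotone scalar variational inequality on a nonempty compact convex set has exactly one solution [12]. This proves (a).

If $x$ is weakly $D$-optimal for $g$ and $y\in K$, then $\varphi(tg'(x)(y-x))\ge-o(t)$ as $t\downarrow0$. Since $\psi=\varphi_\delta$ for every $\delta$, we get (1) for $T=g'$. Hence the weakly $D$-optimal set equals $S(g',K)$, and (b) follows. $\square$

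**Remark 2.** For $n\ge2$, condition (c) makes $\psi$ a linear functional $\xi\in C^*$ with $\xi(q)=1$. Geometrically, it says that $\xi\ge0$ on $D$ and that every ray from $0$ into $\{\xi>0\}$ meets $D$ arbitrarily near $0$. No closed improvement set satisfies (c) for any $n$, because $\varphi_\delta(0)=\varphi(0)/\delta$.

**Example 1.** Let $n=1$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$ and $q=(1,1,1)$. Let $D$ consist of the vectors with at least two positive coordinates. Then $\varphi$ is the median of the coordinates, and (c) holds. For $T_i(x)=x-a_i$ on a large interval, the solution is the median of $a_1,a_2,a_3$. Near $a=0$ this is not a fixed weighted sum.

Step 2 above used degenerate feasible sets. We now show that for $n\ge2$ linearity is already forced near one problem on one feasible set. We need an interpolation lemma.

**Lemma 3.2.** *There is a constant $\kappa$ with the following property. If $|w|=1$, $\Delta\in\mathcal L$ and $\Delta w\in C$, then some continuous monotone $M:\mathbb R^n\to\mathcal L$ satisfies $M(0)=0$, $M(w)=\Delta$ and $\|M\|_\infty\le\kappa\|\Delta\|$.*

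*Proof.* Put $N(u)v:=\langle u,w\rangle\Delta v-\langle v,w\rangle\Delta u$, so that $N(v)v=0$. Let $\theta$ be the projection of $\mathbb R$ onto $[0,1]$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $2\mathbb B$ and $0$ outside $3\mathbb B$. Let $G(u):=\gamma(|u|)$, where $\gamma=0$ on $[0,1]$ and $\gamma''(t)=(t-1)e^{-t}$ for $t\ge1$. Then $G$ is convex, $\nabla G$ is bounded, and $\nabla^2G\ge cI$ on the shell $2\le|u|\le3$ for some $c>0$. Define
$$M(u):=\theta(\langle u,w\rangle)\,\Delta w\otimes w+\chi(u)N(u)+\ell\|\Delta\|\,q\otimes\nabla G(u),\qquad \ell:=6\rho\|\nabla\chi\|_\infty/c .$$
The first term is monotone. The derivative of the other two in a direction $v$, applied to $v$, is
$$\langle\nabla\chi(u),v\rangle N(u)v+\ell\|\Delta\|\langle\nabla^2G(u)v,v\rangle q .$$
The first summand vanishes off the shell and has norm at most $6\|\nabla\chi\|_\infty\|\Delta\||v|^2$ on it. So the sum lies in $C$, and $M$ is monotone. The remaining claims are immediate from the formula. $\square$

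Let $\mathcal M(K)$ be the set of continuous strongly monotone maps $K\to\mathcal L$, with the uniform distance.

**Theorem 3.3.** *Let $D$ be an improvement set, $n\ge2$, and $K\subset\mathbb R^n$ compact and convex. Suppose that $S(T,K)$ is a singleton for all $T$ in a neighborhood of $T_0$ in $\mathcal M(K)$, and that the solution $\bar x$ for $T_0$ lies in $\operatorname{int}K$. Then there is $\xi\in C^*$ with $\xi(q)=1$ such that, for all $T\in\mathcal M(K)$ near $T_0$, the solution is the unique zero of $x\mapsto\xi\circ T(x)$.*

*Proof.* Let $A_0:=T_0(\bar x)$, and choose $r>0$ with $\bar x+2r\mathbb B\subset K$. For $x\in K$ and $A\in\mathcal L$ put
$$P(x,A):=\{p\in\mathbb R^n\mid\varphi(A(y-x))\ge\langle p,y-x\rangle,\ \forall y\in K\}.$$
Then $x\in S(T,K)$ if and only if $0\in P(x,T(x))$. The map $P$ has convex values and closed graph, and it is bounded near $(\bar x,A_0)$. Also $P(x,A+q\otimes p)=P(x,A)+p$. Moreover,
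$$tP(x,A)\subset P(x',tA)\quad\text{if } |x-\bar x|\le r,\ 0<t<1,\ |x'-x|\le(1-t)r.\tag{2}$$
Indeed, for $y\in K$ the point $x+t(y-x')=ty+(1-t)\bigl(x+\frac t{1-t}(x-x')\bigr)$ lies in $K$.

**Step 1:** If $x$ is near $\bar x$, the maps $A,A'$ are near $A_0$, and $0\in P(x,A)\cap P(x,A')$, then
$$(A'-A)w\notin\operatorname{int}C\quad\text{for all }w.\tag{3}$$

Suppose that this fails for a unit vector $w$. For $t<1$ put
$$\delta:=(1-t)r,\qquad x':=x+\delta w,\qquad\Delta:=tA'-A-T_0(x')+T_0(x).$$
As $t\to1$ we have $\Delta\to A'-A$. Fix $t$ such that $\Delta w\in C$ and $\|\Delta\|\le2\|A'-A\|$. With $M$ from Lemma 3.2, set
$$T(y):=T_0(y)+A-T_0(x)+M((y-x)/\delta).$$
Then $T\in\mathcal M(K)$, and $\|T-T_0\|_\infty\le\|A-T_0(x)\|+2\kappa\|A'-A\|$ is small. Since $T(x)=A$ and $T(x')=tA'$, inclusion (2) shows that both $x$ and $x'$ are solutions. This is a contradiction.

**Step 2:** We have $P(\bar x,A_0)=\{0\}$. Furthermore, for $x$ near $\bar x$ and $A,A'$ near $A_0$,
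$$p\in P(x,A),\ \ p'\in P(x,A'),\ \ Aw=A'w\quad\Longrightarrow\quad\langle p,w\rangle=\langle p',w\rangle.\tag{4}$$

If the convex set $P(\bar x,A_0)\ni0$ had another point, it would contain arbitrarily small $p\ne0$. Then $A=A_0$, $A'=A_0-q\otimes p$ and $w=-p$ would violate (3). By closedness and local boundedness, all elements of $P(x,A)$ are therefore small when $(x,A)$ is near $(\bar x,A_0)$. Now (4) follows from (3), applied to $A-q\otimes p$, $A'-q\otimes p'$ and $\pm w$.

**Step 3:** $P(x,A)\ne\emptyset$ for all $(x,A)$ near $(\bar x,A_0)$.

Suppose that $P(x_k,A_k)=\emptyset$ and $(x_k,A_k)\to(\bar x,A_0)$. Let $\pi$ be the projection onto $\mathbb B$, and fix a small $s>0$. For large $k$ and every $\delta>0$, the problem with operator
$$y\mapsto T_0(y)+A_k-T_0(x_k)+s\,q\otimes\pi((y-x_k)/\delta)$$
has a solution. If it lay in $x_k+\delta\mathbb B$ for arbitrarily small $\delta$, closedness would give $P(x_k,A_k)\neq\emptyset$. Hence there is $y_k\ne x_k$ with
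$$-su_k\in P(y_k,T_0(y_k)+A_k-T_0(x_k)),\qquad u_k:=\frac{y_k-x_k}{|y_k-x_k|}.$$
Along a subsequence, $y_k\to y$ and $u_k\to u$, and $-su\in P(y,T_0(y))$. Step 2 gives $y\ne\bar x$, so $u=(y-\bar x)/|y-\bar x|$. Then both $y$ and $\bar x$ are solutions for $T_0+s\,q\otimes\pi((\cdot-\bar x)/|y-\bar x|)$, a contradiction.

**Step 4:** We identify $P$.

By Steps 2 and 3, $P(x,A)=\{\Phi(x,A)\}$ with $\Phi$ continuous on $U\times V$. Here $U$ is a small open ball about $\bar x$, and $V=\{A\mid\|(A-A_0)e_j\|<\eta,\ j=1,\dots,n\}$ for some $\eta>0$.

Fix $x\in U$. By (4) with $w=e_j$, we can write
$$\langle\Phi(x,A)-\Phi(x,A_0),e_j\rangle=\phi_j((A-A_0)e_j),$$
where $\phi_j$ is continuous and $\phi_j(0)=0$. By (4) with $w=e_i+e_j$ and $i\ne j$,
$$\phi_i(z)+\phi_j(z')=\phi_i(z+z')\quad\text{whenever }\|z\|,\|z'\|,\|z+z'\|<\eta .$$
This is where $n\ge2$ is used. It follows that all $\phi_j$ are restrictions of one $\xi_x\in Y^*$. Thus $\Phi(x,A)=A^*\xi_x+c_x$ for some $c_x\in\mathbb R^n$.

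Fix $t<1$ close to $1$. By (2), $\Phi(x',tA)=t\Phi(x,A)$ for $x'$ near $x$ and $A$ in a nonempty open set. Hence $\xi_{x'}=\xi_x$ and $c_{x'}=tc_x$. So $\xi_x$ is a constant $\xi$, and taking $x'=x$ gives $c_x=0$. The translation property gives $\xi(q)=1$.

Suppose that $\xi(z)<0$ for some $z\in C$. Then $z':=z-\xi(z)q$ lies in $\operatorname{int}C\cap\ker\xi$, and $A_0$ and $A_0+s\,z'\otimes e_1$ violate (3) for small $s>0$. Thus $\xi\in C^*$.

Finally, compactness of $K$ shows that the solution $x$ for $T$ tends to $\bar x$ as $T\to T_0$. Then $(x,T(x))\in U\times V$, so $T(x)^*\xi=0$. This zero is unique because $T(\cdot)^*\xi$ is strongly monotone. $\square$

## 4. Ordinal Improvement Sets and the Radon Point.

In this section $Y=\mathbb R^m$, $C=\mathbb R^m_+$, $I:=\{1,\dots,m\}$ and $n\ge2$. We write $T=(T_1,\dots,T_m)$ with $T_i(x)\in\mathbb R^n$.

**Definition 4.1.** An improvement set is *ordinal* if it is invariant under multiplying each coordinate by its own positive constant.

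For such a set $D$, let $\mathcal W$ be the family of the sets $\{i\mid y_i>0\}$ with $y\in\operatorname{int}D$. By openness, we may take the remaining coordinates of $y$ to be negative. Rescaling and adding elements of $C$ then gives
$$\operatorname{int}D=\bigcup_{W\in\mathcal W}\{y\mid y_i>0,\ \forall i\in W\}.$$
The family $\mathcal W$ is nonempty and closed under supersets, and $\emptyset\notin\mathcal W$. By separation,
$$x\in S(T,\mathbb R^n)\iff0\in\operatorname{conv}\{T_i(x)\mid i\in W\}\ \text{ for all }W\in\mathcal W.\tag{5}$$

Criterion $i$ has a *veto* if it belongs to every $W\in\mathcal W$. In that case a zero of $T_i$ is always a solution, so a unique solution ignores the other criteria. We therefore study *veto-free* sets. We call $D$ a *Radon set* if, for some $R\subset I$ with $\#R=n+2$,
$$\mathcal W=\{W\subset I\mid\#(W\cap R)\ge n+1\}.$$

The basic problem has $T_i(x)=x-a_i$, the gradients of $\frac12|x-a_i|^2$. By (5), its solution set is
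$$H(a):=\bigcap_{W\in\mathcal W}\operatorname{conv}\{a_i\mid i\in W\},\qquad a\in(\mathbb R^n)^m .$$

Let $Z$ be the set of $n\times(n+2)$ matrices $b$ such that any $n+1$ of the columns $b_i$ have $0$ in their convex hull. The next lemma is elementary and goes back in essence to Radon [17].

**Lemma 4.2.** (i) *If $b\in Z$ has rank $n$, then $\ker b$ contains two probability vectors with disjoint supports.*

(ii) *Let $a_1,\dots,a_{n+2}$ affinely span $\mathbb R^n$, and let $V_i$ be the volume of $\operatorname{conv}\{a_j\mid j\ne i\}$. These $n+2$ hulls have exactly one common point, the Radon point*
$$\operatorname{Rad}(a)=\sum_iV_ia_i\Big/\sum_iV_i .$$

*Proof.* (i) The probability vectors in the plane $\ker b$ form a segment. Each coordinate vanishes somewhere on it, and hence at an endpoint.

(ii) The affine dependence $\omega$ of the points is unique up to a factor, and $|\omega_i|$ is proportional to $V_i$ by Cramer's rule. Its normalized positive and negative parts are convex representations of $\operatorname{Rad}(a)$ with disjoint supports. So this point lies in all the hulls. Conversely, for a common point $x$, apply (i) to $b_i=a_i-x$. The difference of the two probability vectors is a multiple of $\omega$, whence $x=\operatorname{Rad}(a)$. $\square$

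For the next two lemmas we assume:

**Assumption (U):** $D$ is ordinal and veto-free, and $H(a)$ is a singleton for a dense set of $a$.

Call $\sigma\subset I$ *negligible* if $I\setminus\sigma\in\mathcal W$. Singletons are negligible, and so are subsets of negligible sets. Moreover,
$$\text{no } n+1 \text{ negligible sets cover } I.\tag{6}$$
To see this, suppose that $\sigma_0,\dots,\sigma_n$ cover $I$. Take a simplex with vertices $v_0,\dots,v_n$, and place each $a_i$ at a vertex $v_s$ with $i\in\sigma_s$. Then $H(a)$ lies in every facet, so it is empty. By compactness $H$ is also empty near $a$, contrary to (U).

A *frame* is a partition of $I$ into $n+2$ negligible blocks. Two indices $i,j$ are *linked* if $\{i,j\}$ is not negligible. By (6), the blocks of a frame are nonempty, and the indices that form singleton blocks are pairwise linked.

**Lemma 4.3.** *Assume (U). Suppose that any $n+1$ of the points $a_i$ are affinely independent, that $H(a)=\{x\}$, and that $a_u\ne x$. Then there is $F\subset I\setminus\{u\}$ with $1\le\#F\le n$ such that*

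(i) *$x\in\operatorname{aff}\{a_i\mid i\in F\}$;*

(ii) *some frame has all elements of $F$ as singleton blocks;*

(iii) *if $\#F=n$, then on each open side of this affine hull the indices of the points $a_i$ form a negligible set.*

*Proof.* Describe each polytope in the definition of $H(a)$ by finitely many inequalities $f\ge0$ with $f$ affine. For each such $f$, the set $\sigma(f):=\{i\mid f(a_i)<0\}$ is negligible.

Since $H(a)=\{x\}$, Farkas' lemma shows that the functions active at $x$ generate, as a convex cone, all affine functions vanishing at $x$. Choose an active $f_1$ with $f_1(a_u)\ne0$. By Carathéodory's theorem, $-f_1$ is a positive combination of linearly independent active functions $f_2,\dots,f_k$, where $2\le k\le n+1$.

Let $F:=I\setminus\bigcup_s\sigma(f_s)$. For $i\in F$ all the numbers $f_s(a_i)$ are nonnegative, so they all vanish. Thus $u\notin F$, and these points lie in the flat $E:=\{f_2=\dots=f_k=0\}$. This flat contains $x$ and has dimension $n+1-k$. General position gives $\#F\le n+2-k$, while (6) gives $k+\#F\ge n+2$. So equality holds, and the points span $E$.

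Making the sets $\sigma(f_s)$ disjoint gives the frame in (ii). If $\#F=n$, then $k=2$, and $\sigma(f_1)$ and $\sigma(f_2)$ are the two sets in (iii). $\square$

The following exchange property is the key to the classification.

**Lemma 4.4.** *Assume (U). Let $\{u\},N,P_1,\dots,P_n$ be a frame, and give each $P_s$ a linear order $\prec$. Then there are pivots $i_s\in P_s$ such that both sets*
$$\{u\}\cup\bigcup_s\{i\in P_s\mid i\succ i_s\},\qquad N\cup\bigcup_s\{i\in P_s\mid i\prec i_s\}\tag{7}$$
*are negligible. Together with the singletons $\{i_s\}$, they form a frame.*

*Proof.* Choose affinely independent points $c_1,\dots,c_n\in e_n^\perp$ with sum $0$. Put
$$a_u=e_n,\qquad a_i=-e_n\ \ (i\in N),\qquad a_i=c_s+\varepsilon r_ie_n\ \ (i\in P_s),$$
where $r_i$ is the rank of $i$ in $P_s$ and $\varepsilon>0$ is small. For every choice of pivots, the indices of the points strictly above and strictly below the hyperplane through $a_{i_1},\dots,a_{i_n}$ are exactly the sets (7). Perturb $a$ by less than $\varepsilon$, preserving this property, so that $a$ is in general position and $H(a)=\{x_\varepsilon\}$.

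Each block is negligible. So every cluster point of $x_\varepsilon$ as $\varepsilon\to0$ lies in the hull of any $n+1$ of the points $c_1,\dots,c_n,e_n,-e_n$. By Lemma 4.2, $x_\varepsilon\to0$.

Apply Lemma 4.3, and pass to a sequence $\varepsilon\to0$ along which $F$ is constant. The elements of $F$ are pairwise linked, so $F$ has at most one element in each block. Since $u\notin F$, the points $a_i$ with $i\in F$ converge to distinct members of the affinely independent set $\{c_1,\dots,c_n,-e_n\}$. The affine hull of their limits contains $0=\frac1n\sum_sc_s$. Hence $F$ meets every $P_s$. As $\#F\le n$, the set $F$ is a choice of pivots, and Lemma 4.3(iii) applies. $\square$

When using Lemma 4.4, we call $\{u\}$ the *top* block and $N$ the *bottom* block.

**Theorem 4.5.** *Let $n\ge2$, and let $D$ be a veto-free ordinal improvement set. Then $H(a)$ is a singleton for a dense set of $a\in(\mathbb R^n)^m$ if and only if $D$ is a Radon set. In that case, whenever the points $a_i$, $i\in R$, affinely span $\mathbb R^n$, the unique solution is their Radon point, which is locally Lipschitz in $a$.*

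*Proof.* Sufficiency and the last assertion follow from Lemma 4.2. For necessity, assume (U).

**Step 1:** If a frame has two singleton blocks $\{u\}$ and $\{u'\}$, then every other block $Q$ contains an index linked to $u$.

Apply Lemma 4.4 with top block $\{u'\}$ and with $\{u\}$ and $Q$ among the $P_s$. This is possible because $n\ge2$. The pivot of $Q$ and the index $u$ are singleton blocks of the new frame, so they are linked.

**Step 2:** Some frame has $n+1$ singleton blocks.

Lemma 4.3 gives a frame with a singleton block. Lemma 4.4 then gives a frame consisting of $n$ singletons and two further blocks $Q,N$. Let $\{u\}$ be one of these singletons, and choose $j\in Q$ linked to $u$ by Step 1. Apply Lemma 4.4 with top $\{u\}$, bottom $N$, and an order on $Q$ in which $j$ is largest. The pivot of $Q$ must be $j$, since otherwise $\{u,j\}$ would be negligible. So $N\cup(Q\setminus\{j\})$ is negligible, and its complement has $n+1$ elements.

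**Step 3:** We identify $\mathcal W$.

Let $N'$ be negligible, with complement $F$ of size $n+1$. Fix $u\in F$, and choose $l\in N'$ linked to $u$ by Step 1. For any other $u'\in F$, apply Lemma 4.4 with top $\{u\}$, bottom $\{u'\}$, and $l$ largest in $N'$. As before, the pivot is $l$. Hence
$$\{u'\}\cup(N'\setminus\{l\})\ \text{ is negligible}.\tag{8}$$
By Step 1, $u'$ is linked to some index of $N'$, and by (8) this index is $l$. We may therefore exchange the roles of $u$ and $u'$, which gives (8) for $u$ as well.

Put $R:=F\cup\{l\}$. Its $n+2$ elements are pairwise linked, and $(I\setminus R)\cup\{i\}$ is negligible for every $i\in R$. So a set is negligible exactly when it contains at most one element of $R$. Thus $D$ is a Radon set. $\square$

We now pass from squared distances to general operators and ask for generic finiteness, in the spirit of Debreu [8]. Write $T-a:=(T_i-a_i)_{i\in I}$.

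**Theorem 4.6.** *Let $n\ge2$, and let $D$ be a veto-free ordinal improvement set. The following are equivalent.*

(a) *For every continuously differentiable strongly monotone $T$ on $\mathbb R^n$, there is an open set of full measure in $(\mathbb R^n)^m$ on which $S(T-a,\mathbb R^n)$ is nonempty and finite, and is locally given by finitely many continuously differentiable functions of $a$.*

(b) *For every linear strongly monotone $T$, the set $S(T-a,\mathbb R^n)$ is nonempty and finite for a dense set of $a$.*

(c) *$D$ is a Radon set and $n\le3$.*

*Proof.* Clearly (a) implies (b). Since $H(a)$ is convex, (b) and Theorem 4.5 imply that $D$ is a Radon set. So we may assume throughout that $D$ is a Radon set. Criteria outside $R$ play no role, and we take $m=n+2$. By (5),
$$S(T-a,\mathbb R^n)=\{x\mid T(x)-a\in Z\}.$$

**Step 1:** Condition (b) fails if $n\ge4$.

We use a Gale transform of a regular polygon (cf. [9]). Let $\theta_j:=2\pi j/m$, and let $\Lambda\subset\mathbb R^m$ be spanned by $(1)_j$, $(\cos\theta_j)_j$ and $(\sin\theta_j)_j$. Choose an $n\times m$ matrix $b^0$ with kernel $\Lambda$. Its rank is $n-1$.

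The space $\Lambda$ contains a positive vector. For each $i$ it also contains a vector that is negative at $i$ and positive elsewhere, namely $(c-\cos(\theta_j-\theta_i))_j$ with $c<1$ close to $1$. Both properties persist for the kernels of all matrices of rank $n-1$ near $b^0$. A suitable convex combination of the two vectors is zero at $i$ and positive elsewhere. So all these matrices belong to $Z$. They form a smooth manifold $\Sigma$ of codimension $3$.

Among linear maps $T:\mathbb R^n\to\mathbb R^{n\times m}$, the strongly monotone ones form a nonempty open set. Those whose range is transverse to the tangent space of $\Sigma$ at $b^0$ are dense. Choose $T$ with both properties. By the implicit function theorem, for every $a$ near $-b^0$ the solution set contains a manifold of dimension $n-3\ge1$.

**Step 2:** Solutions exist for every $a$, and they are bounded locally uniformly in $a$.

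We include the standard dimension argument (cf. [10, 19]). By strong monotonicity there is a radius $r$, locally uniform in $a$, such that $\langle T_i(x)-a_i,x\rangle>0$ for all $i$ whenever $|x|\ge r$. Such points are not solutions.

Suppose that $r\mathbb B$ contains no solution either. Then each $x\in r\mathbb B$ has a neighborhood $U_x$ and a vector $v_x$ such that $\langle T_i(y)-a_i,v_x\rangle<0$ on $U_x$ for all but at most one $i$. For $|x|<r$, choose $U_x$ disjoint from the sphere. For $|x|=r$, take $v_x=-x$ and $U_x\subset\{y\mid\langle y,x\rangle>0\}$.

Refine this cover to a finite open cover of $r\mathbb B$ in which each point lies in at most $n+1$ sets. Combine the corresponding vectors by a partition of unity into a continuous field $v$. There are $n+2$ criteria, so at each $y$ some $i$ satisfies $\langle T_i(y)-a_i,v(y)\rangle<0$. Thus $v$ has no zero. But $\langle v(y),y\rangle<0$ on the sphere, which contradicts Brouwer's theorem.

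**Step 3:** Condition (a) holds if $n\le3$.

The set $Z$ is closed and semialgebraic. Its matrices of rank less than $n$ form a set of dimension at most $mn-3\le mn-n$. For a matrix of rank $n$ in $Z$, Lemma 4.2(i) gives a partition $I=J\cup J'$ and indices $j\in J$, $j'\in J'$ with
$$b_j=-\sum_{l\in J\setminus\{j\}}t_lb_l,\qquad b_{j'}=-\sum_{l\in J'\setminus\{j'\}}t_lb_l .$$
Such matrices are parametrized by $n$ columns and $n$ coefficients, that is, by $n^2+n=mn-n$ numbers. Hence $\dim Z\le mn-n$.

By semialgebraic stratification [4], $Z$ is a finite union of smooth manifolds $\Sigma$ of dimension at most $mn-n$, and those of dimension $mn-n$ are relatively open in $Z$. For each $\Sigma$, consider the continuously differentiable map
$$\mathbb R^n\times\Sigma\to\mathbb R^{mn},\qquad(x,b)\mapsto T(x)-b .$$
Its domain has dimension at most $mn$. By Sard's theorem, almost every $a$ is a regular value of all these maps.

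For such $a$, every solution is a transverse intersection of $T-a$ with a stratum of dimension $mn-n$. By the inverse function theorem, it is isolated and extends to a locally unique continuously differentiable branch. By Step 2, the solution set is nonempty and compact, and therefore finite. Local boundedness and closedness of $Z$ show that these branches contain all solutions for nearby parameters. This proves (a). $\square$

The last example shows that uniformly small perturbations in Theorem 3.3 cannot be replaced by perturbations that are small in the Lipschitz norm. It also gives a unique Lipschitz solution on a convex feasible set for a *closed* improvement set, which is the class considered in [21].

**Example 2.** Let $n=2$, $m=4$, $K=2\mathbb B$ and $\bar a=(e_1,e_2,-e_1,-e_2)$. Consider the closed improvement set
$$D':=\{y\in\mathbb R^4\mid\text{at least three }y_i\text{ are nonnegative, and }\max_iy_i\ge\tfrac1{10}\}.$$
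Let $T_i(x)=x-\alpha_i(x)$, where $\alpha:K\to(\mathbb R^2)^4$ is uniformly close to $\bar a$ and has a small Lipschitz constant.

Suppose that $|x|\ge\frac12$, and by symmetry that $x_1\ge|x_2|$. The feasible step $v=-x_1e_1$ gives $\langle\bar a_i-x,v\rangle\ge x_1^2\ge\frac18$ for three indices. So $x$ is not a solution.

If $|x|\le\frac12$, then every unit step $v$ is feasible and satisfies $\max_i\langle\alpha_i(x)-x,v\rangle>\frac1{10}$. At such points $D'$ therefore acts like the Radon set, and the problem reads $x=\operatorname{Rad}(\alpha(x))$. The right-hand side is a contraction of $\frac12\mathbb B$. So the solution is unique, and it is Lipschitz in $\alpha$ for the uniform distance.

For constant $\alpha=a$, the solution is the crossing point of the diagonals. It does not move when one $a_i$ slides along its own diagonal. Hence it is not of the form $\sum_i\xi_ia_i$ with fixed weights summing to $1$.

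## 5. Conclusions.

For strongly monotone vector variational inequalities in dimension at least two, uniqueness is very restrictive. If it holds on all compact convex sets, or at an interior solution under all uniformly small perturbations, then the solution comes from one weighted sum, however nonconvex the improvement set may be. Under generic shifts of unconstrained problems, the Radon rule is the only veto-free ordinal alternative. It gives uniqueness for squared distances in every dimension $n\ge2$, and it gives finiteness for all smooth strongly monotone operators only in dimensions two and three.

Theorems 4.5 and 4.6 use ordinality in an essential way. We do not know whether some non-ordinal improvement set makes the squared-distance problem generically uniquely solvable, with a solution that is neither a weighted sum of the centers nor the Radon point of $n+2$ such sums. We have also not treated feasible sets that depend on the solution.
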